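\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\cM{\mathcal{M}}
\def\cD{\mathcal{D}}
\def\cB{\mathcal{B}}
\def\Bg{\mathcal{B}_{\mathrm{gen}}}
\def\Br{\mathcal{B}_{\mathrm{rev}}}
\def\re{\operatorname{Re}}
\allowdisplaybreaks

\title{Distributed Pareto Optimization under Dependent Gradient Noise: Sharp Mean-Square Bounds for Diffusion Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sayed proved that diffusion strategies with a constant step-size $\mu$ bring every agent within mean-square error (MSE) $O(\mu)$ of a Pareto optimal point, provided the gradient noise is a martingale difference. We remove this hypothesis and determine what its removal costs. The noise may be dependent across time and across agents, with no mixing, Markov or stationarity condition. It enters only through the root-mean-square size $W(n)$ of the noise that the network accumulates in $n$ steps. For every concave $W$ we find the worst-case MSE up to absolute constants, once over all networks and once over reversible networks. The two answers differ. For noise that is merely uncorrelated in time, the MSE is still $O(\mu)$, but the martingale bound must be multiplied by $\sqrt\kappa$ on general networks and by only $\log^2(2\kappa)$ on reversible ones, where $\kappa$ is the condition number. White noise attains both factors. On any fixed primitive network and for small step-sizes, the logarithmic factor holds at every agent, together with the full gain from averaging over agents.
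\end{abstract}

\section{Introduction}

Each of $N$ networked agents holds a convex cost $J_k$ on $\R^M$, and the minimizers of these costs need not agree. A point is Pareto optimal if no cost can be lowered without raising another. Such a point is obtained by minimizing a strongly convex weighted sum of the costs. Chen and Sayed \cite{CS} showed that diffusion strategies, which alternate noisy gradient steps with local averaging, solve this problem approximately with constant step-sizes. Their main result bounds the steady-state MSE of every agent by a noise term $O(\mu)$ plus a squared bias $O(\mu^2)$.

This result has been refined in several ways. The first-order noise term equals that of a centralized algorithm \cite{CS2}. For symmetric weights, explicit dependence on the topology and the curvature is given in \cite{Kol20,LM} and, most recently, by Versini, Mangold and Dieuleveut \cite{VMD} and by Takezawa, Koloskova and Stich \cite{TKS}. All these works assume that the noise has zero mean given the past. This assumption cancels the cross term between the noise and the current error. It fails for correlated data, and it can fail even for white noise.

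Dependent noise has been studied under other hypotheses. Decentralized methods driven by Markov chains are analyzed in \cite{Wai,Sun}. For a single agent, long-range dependent noise is treated in \cite{AB,Cha}. The closest works to ours concern a single agent with correlated Gaussian noise. Koloskova \emph{et al.} \cite{Kol23} use auxiliary iterates that are restarted at one time scale. Choquette-Choo \emph{et al.} \cite{CC} obtain closed-form results for quadratic costs and, for general strongly convex costs, a frequency-domain bound that is optimized numerically. To our knowledge, the worst-case error for a given growth of the accumulated noise has not been determined, even for one agent.

We determine it here. Suppose the curvatures lie between $\lambda_{\min}$ and $\lambda_{\max}$, put $\kappa=\lambda_{\max}/\lambda_{\min}$, and let $W(n)$ be a concave bound on the noise accumulated in $n$ steps. Up to absolute constants, the worst-case root-mean-square error caused by the noise is
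\[
\sqrt\kappa\;W\Big(\frac{1}{\mu\sqrt{\lambda_{\min}\lambda_{\max}}}\Big)
\qquad\text{and}\qquad
\frac{1}{\sqrt{\mu\lambda_{\min}}}\sum_{n}\frac{W(n)}{\sqrt n}
\]
over all networks and over reversible networks, respectively. The sum runs over the powers of two from about $1/(\mu\lambda_{\max})$ to about $1/(\mu\lambda_{\min})$. The first bound holds at each agent, and the second for the weighted network average. Neither depends on $N$, on $M$, or on a spectral gap. Theorem~\ref{th:main} gives the upper bounds at every finite time, Theorem~\ref{th:small} treats small step-sizes, and Theorem~\ref{th:low} gives the matching lower bounds.

Several tools are borrowed. The use of contractions follows \cite{CS}. Subtracting accumulated noise from the iterate is a standard device, used for example in \cite{Kol23}. Testing a gradient against a time-shifted trajectory is the idea behind Zames--Falb multipliers \cite{ZF,LRP,CC}. Our dyadic sums and scalar examples are modeled on the Rademacher--Menshov theory of orthogonal series \cite{KS} and on examples for processes with prescribed $L^2$ increments \cite{HK}. The main new step is Lemma~\ref{lem:key}, which bounds the effect of all time scales at once, in any dimension and on any reversible network.

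\medskip\noindent{\bf Notation}. Random quantities are set in boldface, and $|\cdot|$ is the Euclidean norm. An $N\times N$ matrix acts blockwise on $x=\mathrm{col}\{x_1,\dots,x_N\}$, where $x_k\in\R^M$. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant, and $a\asymp b$ if $a\lesssim b\lesssim a$. In $O(\mu_{\max})$ statements, the network, the problem constants and the ratios of the step-sizes are fixed.

\section{Diffusion Adaptation Strategies}

The general strategy of \cite{CS} uses left-stochastic matrices $A_1,A_2$, a right-stochastic matrix $C$, and step-sizes $\mu_k>0$:
\begin{align*}
\bm\phi_{k,i-1}&=\textstyle\sum_l a_{1,lk}\bm w_{l,i-1},\\
\bm\psi_{k,i}&=\bm\phi_{k,i-1}-\mu_k\textstyle\sum_l c_{lk}\big[\nabla J_l(\bm\phi_{k,i-1})+\bm v_{l,i}(\bm\phi_{k,i-1})\big],\\
\bm w_{k,i}&=\textstyle\sum_l a_{2,lk}\bm\psi_{l,i}.
\end{align*}
Here $\bm v_{l,i}$ is the gradient noise. The choice $A_1=C=I$ is the adapt-then-combine (ATC) strategy. Put
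\[
P=A_1^TA_2^T,\qquad f_k=\mu_k\sum_lc_{lk}J_l,\qquad
\bm s_{k,i}=-\mu_k\sum_lc_{lk}\bm v_{l,i}(\bm\phi_{k,i-1}),
\]
and let $p$ be a probability vector with $p^TP=p^T$. The network is \emph{reversible} if $p$ is positive and $p_kP_{kl}=p_lP_{lk}$ for all $k,l$. This includes every symmetric $P$, with $p$ uniform.

Let $w^o$ minimize $\sum_kp_kf_k$. Under Assumption~\ref{as:cost} below, it is the unique minimizer of a nonnegative combination of the $J_l$, so it is Pareto optimal. Under the weight condition of \cite[Thm.~3]{CS}, it minimizes $\sum_lJ_l$. Define
\[
g_k=\nabla f_k(w^o),\qquad d_k(y)=\nabla f_k(w^o+y)-g_k,\qquad G_k(y)=y-d_k(y),
\]
and let $d$ and $G$ act blockwise. Then $\sum_kp_kg_k=0$, and the errors $\bm x_{k,i}=\bm\phi_{k,i}-w^o$ obey
\begin{equation}\label{eq:rec}
\boxed{\bm x_i=P\big(G(\bm x_{i-1})+\bm s_i-g\big).}
\end{equation}

\section{Performance Analysis}

\subsection{Modeling Assumptions}

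We measure random block vectors at the worst agent or on average:
\[
\|\bm x\|_\infty^2=\max_k\E|\bm x_k|^2,\qquad \|\bm x\|_p^2=\sum_kp_k\E|\bm x_k|^2 .
\]
The symbol $\|\cdot\|$ denotes either one, used consistently. By Jensen's inequality, $\|P\bm x\|\le\|\bm x\|$. We assume $\|\bm x_0\|_\infty<\infty$.

\begin{assumption}[Curvature]\label{as:cost}
Each $J_l$ is differentiable, and there are $0\le\lambda_{l,\min}\le\lambda_{l,\max}$ such that $J_l-\frac12\lambda_{l,\min}|\cdot|^2$ and $\frac12\lambda_{l,\max}|\cdot|^2-J_l$ are convex. Moreover,
\[
m\triangleq\min_k\mu_k\sum_lc_{lk}\lambda_{l,\min}>0,\qquad
h\triangleq\max_k\mu_k\sum_lc_{lk}\lambda_{l,\max}\le1 .
\]
\end{assumption}

This follows from Assumption~1 of \cite{CS} and the explicit step-size condition in its Theorem~2. We write $\kappa=h/m$. Each $f_k$ is $m$-strongly convex with an $h$-Lipschitz gradient. For $\Delta=y-y'$ and $\delta=d_k(y)-d_k(y')$, we therefore have the standard inequalities \cite[Sec.~2.1]{Nes}
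\begin{equation}\label{eq:std}
\Delta^T\delta\ge m|\Delta|^2,\qquad |\delta|^2\le h\,\Delta^T\delta,\qquad |\Delta-\delta|\le(1-m)|\Delta| .
\end{equation}

All results are stated for $\bm x_i$, which is the error of $\bm w_i$ when $A_1=I$. In general, the error of $\bm w_i$ is $A_2^T(G(\bm x_{i-1})+\bm s_i-g)$. Its norm is at most $\|\bm x_{i-1}\|+\|\bm s_i-g\|$, where in the weighted case the error of $\bm w_i$ is measured with the weights $A_1p$.

\begin{assumption}[Gradient noise]\label{as:noise}
The noise splits as $\bm s_i=\bm u_i+\bm\xi_i$, where $\bm x_i$ and $\bm u_i$ are adapted to a filtration $\mathcal F_i$. There are nondecreasing functions $W,U\ge0$ and constants $\sigma,\eta\ge0$ such that, for $1\le n\le i$,
\begin{gather}
\Big\|\sum_{t=0}^{n-1}P^t\bm u_{i-t}\Big\|\le W(n)+U(n)\max_{i-n\le t<i}\|\bm x_t\|,\label{eq:W}\\
\E[\bm\xi_i\mid\mathcal F_{i-1}]=0,\qquad\|\bm\xi_i\|\le\sigma+\eta\|\bm x_{i-1}\|.\label{eq:mart}
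\end{gather}
\end{assumption}

Condition \eqref{eq:W} involves only second moments of the realized noise, which may depend on the iterates. The martingale part $\bm\xi_i$ may be zero. We keep it so that the bound of \cite{CS} is recovered without extra factors.

The noise model of \cite{CS} has two conditions: zero conditional mean, and
\begin{equation}\label{eq:var}
\E|\bm v_{l,i}(\bm w)|^2\le\alpha\,\E|\nabla J_l(\bm w)|^2+\sigma_v^2 .
\end{equation}
By Minkowski's inequality, \eqref{eq:var} gives $\|\bm s_i\|\le\sigma_0+\sqrt\alpha\,h\|\bm x_{i-1}\|$, where
\[
\sigma_0=\max_k\mu_k\sum_lc_{lk}\big(\alpha|\nabla J_l(w^o)|^2+\sigma_v^2\big)^{1/2}.
\]
So that model is the case $\bm u=0$, $\sigma=\sigma_0$, $\eta=\sqrt\alpha\,h$.

Now keep \eqref{eq:var}, but assume only that $\E\,\bm s_{k,i}^T\bm s_{l,j}=0$ for all $k,l$ and $i\ne j$. With $\bm u=\bm s$, the terms of the sum in \eqref{eq:W} are orthogonal at each agent. Assumption~\ref{as:noise} then holds with
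\begin{equation}\label{eq:unc}
\bm\xi=0,\qquad W(n)=\sigma_0\sqrt n,\qquad U(n)=h\sqrt{\alpha n}.
\end{equation}
We call the noise \emph{white} if it has zero mean and satisfies the stronger condition $\E\,\bm s_{k,i}\bm s_{l,j}^T=0$ for all $k,l$ and $i\neq j$.

\subsection{Diffusion Operators on Sequences}

We will split the noise according to time scale. The following operators act on sequences $y=(y_i)_{i\in\mathbb Z}$ of block vectors.

\begin{definition}[Transport and Averaging Operators]
Let $(Zy)_i=y_{i-1}$, $\cP=PZ$, and $\cM_n=\frac1n\sum_{t=0}^{n-1}\cP^t$.
\end{definition}

Summing geometric series gives
\begin{equation}\label{eq:id}
I-\cM_n=(I-\cP)\,\frac1n\sum_{t=1}^{n-1}t\cM_t,\qquad
\cM_n-\cM_{2n}=\tfrac12(I-\cP^n)\cM_n .
\end{equation}

\begin{definition}[Response Operator]
For a sequence $\nu$ that vanishes at times $i\le0$, let $\mathcal R(\nu)$ be the solution of $x_i=PG(x_{i-1})+\nu_i$ with $x_i=0$ for $i\le0$.
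\end{definition}

The next two lemmas are proved in Appendix~\ref{app:op}. The first handles the slowest and the fastest part of the input.

\begin{lemma}[Slow and Fast Inputs]\label{lem:inc}
Let $\bm\nu$ and $\bm a$ be random sequences that vanish for $i\le0$, with $\sup_i\|\bm a_i\|\le\bar a$. On every network and for all $i$,
\[
\|\mathcal R(\bm\nu+\bm a)_i-\mathcal R(\bm\nu)_i\|\le\bar a/m,\qquad
\|\mathcal R(\bm\nu+(I-\cP)\bm a)_i-\mathcal R(\bm\nu)_i\|\le5\sqrt\kappa\,\bar a .
\]
\end{lemma}

The second handles all intermediate scales together. It is deterministic, and its constant does not involve $\kappa$. For block vectors, let $\langle y,y'\rangle_p=\sum_kp_ky_k^Ty'_k$, with norm $|\cdot|_p$. For sequences, let $|y|_2^2=\sum_i|y_i|_p^2$.

\begin{lemma}[Multiscale Inputs]\label{lem:key}
Let the network be reversible. Let $\nu=\sum_n(I-\cP^n)b^{(n)}$ be a finite sum, in which each $b^{(n)}$ has finite support contained in $\{i\ge1\}$. Then
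\[
\sup_i|\mathcal R(\nu)_i|_p\le12\sum_n\sqrt n\,|b^{(n)}|_2 .
\]
\end{lemma}

\subsection{Transient Analysis}

Let $\ell$ and $T$ be the powers of two in $[1/h,2/h)$ and $[1/m,2/m)$, respectively. Put $\cD=\{\ell,2\ell,4\ell,\dots,T\}$ and $r=\lceil1/\sqrt{mh}\,\rceil$. Note that $\kappa/2\le T/\ell\le2\kappa$. The error is governed by the two functionals
\begin{equation}\label{eq:B}
\boxed{\Bg[W]=\sqrt\kappa\,W(r),\qquad\Br[W]=\sum_{n\in\cD}\sqrt{T/n}\;W(n).}
\end{equation}
Below, $\cB$ denotes either of the following:
\begin{itemize}
\item $\Bg$, for an arbitrary network and either norm;
\item $\Br$, for a reversible network and the norm $\|\cdot\|_p$.
\end{itemize}

\begin{lemma}[Response over One Window]\label{lem:win}
Let $\bm\nu$ be supported in $\{1,\dots,T\}$. Suppose $n\|(\cM_n\bm\nu)_i\|\le\widehat W(n)$ for all $i$ and $n$, with $\widehat W$ nondecreasing. Then $\sup_i\|\mathcal R(\bm\nu)_i\|\le16\,\cB[\widehat W]$.
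\end{lemma}

\begin{proof}
By \eqref{eq:id}, $(I-\cM_n)\bm\nu=(I-\cP)\bm a$ with $\|\bm a_i\|\le\widehat W(n)$. Lemma~\ref{lem:inc} shows that adding $(I-\cM_n)\bm\nu$ to an input changes the response by at most $5\sqrt\kappa\,\widehat W(n)$. It also shows that adding $\cM_n\bm\nu$ changes the response by at most $\widehat W(n)/(mn)$. Take $n=r$. Since $\mathcal R(0)=0$ and $1/(mr)\le\sqrt\kappa$, we obtain the bound $6\,\Bg[\widehat W]$.

In the reversible case, \eqref{eq:id} gives
\[
\bm\nu=(I-\cM_\ell)\bm\nu+\sum_{n\in\cD,\,n<T}(I-\cP^n)\bm b^{(n)}+\cM_T\bm\nu,\qquad\bm b^{(n)}=\tfrac12\cM_n\bm\nu .
\]
Each $\bm b^{(n)}$ is supported on at most $2T$ instants, so
\[
\sqrt n\,\big(\E|\bm b^{(n)}|_2^2\big)^{1/2}\le\sqrt{T/(2n)}\;\widehat W(n).
\]
Apply Lemma~\ref{lem:key} to each realization of the middle sum and use Minkowski's inequality. Then add the first and last terms as above. The result is
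\[
\|\mathcal R(\bm\nu)_i\|_p\le5\sqrt{2T/\ell}\;\widehat W(\ell)+6\sqrt2\sum_{n\in\cD,\,n<T}\sqrt{T/n}\;\widehat W(n)+\widehat W(T),
\]
which is at most $16\,\Br[\widehat W]$.
\end{proof}

The vector $g$ acts in \eqref{eq:rec} like a noise that is constant in time. Its accumulation is bounded by
\[
W_g(n)=\max_{n'\le n}\Big\|\sum_{t=0}^{n'-1}P^tg\Big\| .
\]

\begin{theorem}[Mean-Square Bounds under Dependent Noise]\label{th:main}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold, and suppose that
\begin{equation}\label{eq:gain}
\chi\triangleq16\,\cB[U]+\eta/\sqrt m\le1/10 .
\end{equation}
Then, for all $i\ge0$,
\begin{equation}\label{eq:main}
\boxed{\|\bm x_i\|\le3\cdot2^{-i/T}\|\bm x_0\|+64\,\cB[W]+\frac{4\sigma}{\sqrt m}+64\,\cB[W_g].}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:W} with $n=1$, \eqref{eq:mart} and induction, every $\|\bm x_i\|$ is finite. Fix $j\ge0$ and put $X=\max_{0\le t<T}\|\bm x_{j+t}\|$. Let $\bm\nu_t=P(\bm u_{j+t}-g)$ for $1\le t\le T$, and $\bm\nu_t=0$ otherwise.

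Each nonzero $n(\cM_n\bm\nu)_i$ is a power of $P$ applied to an accumulation of $\bm u-g$ over at most $n$ consecutive instants of $(j,j+T]$. Lemma~\ref{lem:win} therefore applies with $\widehat W=W+W_g+XU$. It shows that $\bm x'=\mathcal R(\bm\nu)$ satisfies
\[
\|\bm x'_t\|\le16\,\cB[W+W_g]+16X\cB[U].
\]
For $1\le t\le T$, the difference $\bm\Delta_t=\bm x_{j+t}-\bm x'_t$ obeys
\[
\bm\Delta_t=P\big(G(\bm x_{j+t-1})-G(\bm x'_{t-1})+\bm\xi_{j+t}\big).
\]
Both arguments of $G$ are $\mathcal F_{j+t-1}$-measurable. By \eqref{eq:std} and \eqref{eq:mart},
\[
\|\bm\Delta_t\|^2\le(1-m)^2\|\bm\Delta_{t-1}\|^2+(\sigma+\eta X)^2 .
\]
Iterate this inequality and add the bound on $\bm x'_t$. With $K=16\,\cB[W+W_g]+\sigma/\sqrt m$, we get
\[
\|\bm x_{j+t}\|\le(1-m)^t\|\bm x_j\|+K+\chi X,\qquad0\le t\le T .
\]
Hence $X\le\frac{10}9(\|\bm x_j\|+K)$. Since $(1-m)^T+\frac19\le e^{-1}+\frac19<\frac12$, it follows that
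\[
\|\bm x_{j+T}\|\le\tfrac12\|\bm x_j\|+\tfrac{10}9K .
\]
Thus $\|\bm x_{qT}\|\le2^{-q}\|\bm x_0\|+\frac{20}9K$ for every integer $q\ge0$. The bound on $X$ with $j=T\lfloor i/T\rfloor$ now gives $\|\bm x_i\|\le3\cdot2^{-i/T}\|\bm x_0\|+4K$.
\end{proof}

Condition \eqref{eq:gain} is void if $U=0$ and $\eta=0$. In the martingale model it reads $\alpha h^2\le m/100$. For identical agent parameters and $C=I$, this is the restriction that relative noise imposes in \cite[Thm.~2]{CS}, up to a numerical factor.

For uncorrelated noise as in \eqref{eq:unc}, we have $\cB[U]=O(\sqrt{\mu_{\max}})$, so \eqref{eq:gain} holds for small step-sizes. The noise term is
\begin{equation}\label{eq:white}
\Bg[W]^2\asymp\sqrt\kappa\;\frac{\sigma_0^2}{m},\qquad\Br[W]^2\asymp\log^2(2\kappa)\,\frac{\sigma_0^2}{m}.
\end{equation}
Both quantities are $O(\mu_{\max})$.

The bound with $\Bg$ also covers dependent multiplicative noise. Suppose that at time $i$ agent $k$ steps along the gradient of a random loss $\bm f_{k,i}$ that is $m$-strongly convex with an $h$-Lipschitz gradient. Then \eqref{eq:rec} holds with a random, time-varying $G$ and with $\bm s_{k,i}=g_k-\nabla\bm f_{k,i}(w^o)$. The proof of Lemma~\ref{lem:inc} uses only \eqref{eq:std}, realization by realization. So \eqref{eq:main} remains valid with $\bm\xi=0$ and $\cB=\Bg$, and only the second moments of the gradients at the single point $w^o$ matter.

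\subsection{Bias Analysis}

Suppose from now on, whenever $\tau$ appears, that $P^t\to\one p^T$. This holds under the regularity hypothesis of \cite[Thm.~3]{CS}. Using the operator norm induced by $\|\cdot\|$, put
\[
\tau=\sum_{t\ge0}\|P^t-\one p^T\|<\infty .
\]
For a reversible network and $\|\cdot\|_p$, this is the inverse of the absolute spectral gap.

\begin{corollary}[Bias]\label{cor:bias}
The last term in \eqref{eq:main} satisfies
\[
\Bg[W_g]\le\sqrt\kappa\,\tau\|g\|,\qquad
\Br[W_g]\lesssim\min\big\{\sqrt\kappa\,\tau,\ \sqrt{\tau/m},\ 1/m\big\}\,\|g\|_p .
\]
The fixed point $x_\infty$ of the noise-free recursion satisfies $\|x_\infty\|\le64\,\cB[W_g]$.
\end{corollary}

\begin{proof}
Since $\sum_kp_kg_k=0$, we have $W_g(n)\le\min\{n,\tau\}\|g\|$. Insert this in \eqref{eq:B} and sum the geometric series. The map in \eqref{eq:rec} is a contraction in $\|\cdot\|_\infty$, so $x_\infty$ exists. Apply Theorem~\ref{th:main} without noise, starting at $x_\infty$, and let $i\to\infty$.
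\end{proof}

As $\|g\|=O(\mu_{\max})$, the squared bias is $O(\mu_{\max}^2)$. Together with \eqref{eq:white}, this proves the conclusion of \cite{CS}, an MSE of $O(\mu_{\max})+O(\mu_{\max}^2)$ at every agent, for noise that is only uncorrelated. The scaling $\sqrt\kappa\,\tau$ of the bias already appears in \cite{Kol20,TKS} for symmetric weights and $h\tau\lesssim1$.

\subsection{Steady-State Performance}

If the network is fixed and the step-sizes are small, reversibility is not needed, and only the average of the noise over the agents matters to leading order.

\begin{theorem}[Every Agent at Small Step-Sizes]\label{th:small}
Let Assumption~\ref{as:cost} hold, and let $S=\sup_i\|\bm s_i\|_\infty<\infty$. Put $\bar{\bm s}_i=\sum_kp_k\bm s_{k,i}$. Suppose every sum of $n$ consecutive $\bar{\bm s}_i$ has root mean square at most $\overline W(n)$, with $\overline W$ nondecreasing. Define the centralized recursion
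\[
\bm z_i=\bm z_{i-1}-\sum_kp_kd_k(\bm z_{i-1})+\bar{\bm s}_i,\qquad\bm z_0=0 .
\]
Then $(\E|\bm z_i|^2)^{1/2}\le64\,\Br[\overline W]$ for all $i$ and, with $\tau$ computed for $\|\cdot\|_\infty$,
\[
\limsup_{i\to\infty}\|\bm x_i-\one\otimes\bm z_i\|_\infty\le5\sqrt\kappa\,\tau\big(S+\|g\|_\infty+64h\,\Br[\overline W]\big).
\]
\end{theorem}

\begin{proof}
A single agent is a reversible network, so the first claim is Theorem~\ref{th:main} for the cost $\sum_kp_kf_k$. Next, $\one\otimes\bm z=\mathcal R(\bm\nu')$, where
\[
\bm\nu'_i=\one\otimes\bar{\bm s}_i+(P-\one p^T)\,d(\one\otimes\bm z_{i-1}).
\]
Let $\bm\nu_i=P(\bm s_i-g)$. By contraction, $\|\bm x_i-\mathcal R(\bm\nu)_i\|_\infty\to0$. Moreover,
\[
\bm\nu_i-\bm\nu'_i=(P-\one p^T)\big(\bm s_i-g-d(\one\otimes\bm z_{i-1})\big).
\]
Hence $\bm a_i=\sum_{t=0}^{i-1}P^t(\bm\nu-\bm\nu')_{i-t}$ has norm at most $\tau(S+\|g\|_\infty+64h\Br[\overline W])$. Since $\bm\nu-\bm\nu'=(I-\cP)\bm a$, Lemma~\ref{lem:inc} completes the proof.
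\end{proof}

We now show that neither functional in \eqref{eq:B} can be improved for any concave $W$.

\begin{theorem}[Matching Lower Bounds]\label{th:low}
Let $0<m\le h\le1$ with $m\le1/2$, and let $\sigma_0>0$. Let $W$ be nonnegative, nondecreasing and concave on $[0,\infty)$. Call a noise \emph{$W$-admissible} if it is stationary, has zero mean, and satisfies Assumption~\ref{as:noise} in $\|\cdot\|_\infty$ with this $W$ and with $\bm\xi=0$, $U=0$. For ATC with $\bm x_0=0$, each statement below holds for some costs that satisfy Assumption~\ref{as:cost} with these $m,h$ and have $g=0$.
\begin{enumerate}
\item[(a)] On every network, with $M=1$, some $W$-admissible noise gives $\limsup_i\|\bm x_i\|_p\gtrsim\Br[W]$.
\item[(b)] On every network, with $M=1$, some white noise with $\|\bm s_i\|_\infty=\sigma_0$ gives $\limsup_i\|\bm x_i\|_p^2\gtrsim\log^2(2\kappa)\,\sigma_0^2/m$.
\item[(c)] On a directed ring with self-loops, with $M=2$, some $W$-admissible noise gives $\limsup_i\|\bm x_i\|_p\gtrsim\Bg[W]$.
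\item[(d)] On a directed ring with self-loops, for some $M$, some white noise with $\|\bm s_i\|_\infty=\sigma_0$ gives $\limsup_i\|\bm x_i\|_p^2\gtrsim\sqrt\kappa\,\sigma_0^2/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Since $\|\cdot\|_p\le\|\cdot\|_\infty$, these bounds match Theorem~\ref{th:main} in both norms. The noise in all four examples is additive and does not depend on the iterates. The costs can also be made smooth. Convolving them with a mollifier of radius $\epsilon$ preserves $m$ and $h$, and moves $w^o$ and the iterates by at most $\kappa\epsilon$.

\section{Application to White and Power-Law Noise}

Consider ATC with a common step-size $\mu\le1/(2\lambda_{\max})$ and common curvature bounds, so that $m=\mu\lambda_{\min}$ and $h=\mu\lambda_{\max}$. Let $\bm\xi=0$, $U=0$ and
\[
W(n)=\mu\sigma_vn^H,\qquad0\le H\le1 .
\]
Up to a constant factor, this holds with $H=1/2$ on every network if the correlations $|\E\,\bm v_{k,i}^T\bm v_{l,j}|$ are bounded by a summable function of $|i-j|$. It holds with $H>1/2$ if they decay like $|i-j|^{2H-2}$, which is long-range dependence. Exponents $H<1/2$ describe anticorrelated noise.

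Take $g=0$; otherwise the bias of Corollary~\ref{cor:bias} is added. By Theorems~\ref{th:main} and~\ref{th:low}, the worst-case value of $\limsup_i\|\bm x_i\|_p^2$ is, up to constants that depend only on $H$,
\[
\frac{\sigma_v^2\,\mu^{2-2H}}{\lambda_{\min}^{2H}}
\]
times the factor in the following table.
\begin{center}
\begin{tabular}{l|ccc}
 & $H<1/2$ & $H=1/2$ & $H>1/2$\\\hline
each reversible network & $\kappa^{1-2H}$ & $\log^2(2\kappa)$ & $1$\\
worst directed network & $\kappa^{1-H}$ & $\sqrt\kappa$ & $\kappa^{1-H}$
\end{tabular}
\end{center}
Large values of $\kappa$ arise when constraints are enforced by stiff penalties, as in the investment example of \cite{CS}. Under long-range dependence, such stiffness does not affect the worst-case noise term on a reversible network, whereas it can amplify that term polynomially on a directed one.

Finally, fix a primitive doubly stochastic $P$. Let the noise be white and uncorrelated across agents, with variance $\sigma_v^2$ at each agent. Then $\overline W(n)=\mu\sigma_v\sqrt{n/N}$, and the remainder in Theorem~\ref{th:small} is $O(\mu)$. Every agent therefore satisfies
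\[
\limsup_{i\to\infty}\E|\bm w_{k,i}-w^o|^2\lesssim\frac{\mu\sigma_v^2\log^2(2\kappa)}{N\lambda_{\min}}+O(\mu^2).
\]
The leading term is attained on every such network. Use the costs of Theorem~\ref{th:low}(b), and give all agents its common noise with $\sigma_0^2=\mu^2\sigma_v^2/N$. Add independent Gaussian vectors with covariance $\mu^2\sigma_v^2(I-\one\one^T/N)$. The sum is white and uncorrelated across agents, and $\bar{\bm s}_i$ is unchanged. Theorem~\ref{th:small} then transfers the lower bound from $\bm z_i$ to each agent.

\section{Conclusion}

Diffusion strategies do not need martingale noise to approach a Pareto optimal point. A second-moment bound on the accumulated noise suffices, and it determines the worst-case error up to absolute constants through \eqref{eq:B}. Reversible combination weights limit the effect of dependence, reducing the factor for white noise from $\sqrt\kappa$ to $\log^2(2\kappa)$. The sharpness statements are worst-case over costs with given curvature bounds, and we have not optimized the numerical constants.

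\appendices

\section{Properties of the Response Operator}\label{app:op}

\noindent(\underline{Proof of Lemma~\ref{lem:inc}})

The first bound holds because $PG$ is a contraction with factor $1-m$. For the second, let $\bm x$ and $\bm x'$ be the two responses. Put $\bm\Delta=\bm x-\bm x'$, $\bm\delta=d(\bm x)-d(\bm x')$ and $\bm z=\bm\Delta-\bm a$. Then $\bm z_0=0$ and $\bm z_i=P(\bm z_{i-1}-\bm\delta_{i-1})$.

At each agent and time, \eqref{eq:std} gives $|\delta|^2\le\Delta^T\delta$ and $2a^T\delta\le2h|a|^2+\frac12\Delta^T\delta$. Also, $|\Delta|^2\ge\frac12|z|^2-|a|^2$. Therefore
\begin{align*}
|z-\delta|^2&=|z|^2-2\Delta^T\delta+2a^T\delta+|\delta|^2\\
&\le|z|^2-\tfrac m2|\Delta|^2+2h|a|^2\le(1-\tfrac m4)|z|^2+\tfrac52h|a|^2 .
\end{align*}
Thus $\|\bm z_i\|^2\le(1-\frac m4)\|\bm z_{i-1}\|^2+\frac52h\bar a^2$, so $\|\bm z_i\|^2\le10\kappa\bar a^2$. Finally, $\|\bm\Delta_i\|\le(\sqrt{10\kappa}+1)\bar a\le5\sqrt\kappa\,\bar a$. \hfill$\square$

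\medskip\noindent(\underline{Proof of Lemma~\ref{lem:key}})

Write $(y,y')=\sum_i\langle y_i,y'_i\rangle_p$ and $\Lambda=\sum_n\sqrt n\,|b^{(n)}|_2$. On square-summable sequences, define the shift-invariant seminorm
\[
[y]=\sup_{n\ge1}n^{-1/2}\,|(I-\cP^n)y|_2<\infty .
\]

\emph{Step 1: duality.} By reversibility, $P$ is self-adjoint. It commutes with the unitary operator $Z$, so $I-\cP^n$ is normal and $|(I-\cP^n)^*y'|_2=|(I-\cP^n)y'|_2$. Hence, for every square-summable $y'$,
\begin{equation}\label{eq:dual}
|(y',\nu)|\le\Lambda\,[y'] .
\end{equation}

\emph{Step 2: consequences of convexity.} Let $x=\mathcal R(\nu)$. It is square-summable, because it decays geometrically after the input ends. Put $\delta_i=d(x_i)$ and $y_i=x_i-\delta_i$. The recursion becomes
\begin{equation}\label{eq:y}
(I-\cP)y+\delta=\nu .
\end{equation}
By \eqref{eq:std} and $h\le1$, we have $\langle y_i,\delta_i\rangle_p\ge0$. Let
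\[
D(x)=\sum_kp_k\big[f_k(w^o+x_k)-f_k(w^o)-g_k^Tx_k\big].
\]
This function is convex, and its gradient $d$ with respect to $\langle\cdot,\cdot\rangle_p$ is $1$-Lipschitz. So \cite[Thm.~2.1.5]{Nes} gives
\[
D(x_j)\ge D(x_i)+\langle\delta_i,x_j-x_i\rangle_p+\tfrac12|\delta_j-\delta_i|_p^2 .
\]
With $E_i=D(x_i)-\frac12|\delta_i|_p^2$, this reads $\langle\delta_i,y_i-y_j\rangle_p\ge E_i-E_j$. The sequence $E_i$ is absolutely summable. Taking $j=i-t$ and summing over $i$ gives $((I-Z^t)y,\delta)\ge0$. We now test \eqref{eq:y} against $y$ and $(I-Z^t)y$ and use \eqref{eq:dual}:
\begin{equation}\label{eq:test}
\big(y,(I-\cP)y\big)\le\Lambda[y],\qquad\big((I-Z^t)y,(I-\cP)y\big)\le2\Lambda[y]\quad(t\ge1).
\end{equation}

\emph{Step 3: the left sides of \eqref{eq:test} control $[y]^2$.} Diagonalize $P$ and take Fourier transforms in time. Then $P$ becomes a number $\lambda\in[-1,1]$, $Z$ becomes $\zeta=e^{\jmath\omega}$, and $I-\cP$ becomes $L=1-\lambda\zeta$, with $\re L\ge0$. Fix $n$, put $\epsilon=1/n$, and form a convex combination over even lags:
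\[
\varphi=\sum_{t\ge1}\epsilon(1-\epsilon)^{t-1}(1-\zeta^{2t})=\frac{1-\zeta^2}{1-(1-\epsilon)\zeta^2}.
\]
For $\sin\omega\ne0$,
\[
\frac1\varphi=1-\epsilon+\frac{\epsilon}{1-\zeta^2},\qquad
\re\frac{L}{1-\zeta^2}=\re\frac{\bar\zeta-\lambda}{\bar\zeta-\zeta}=\frac12 .
\]
The last identity holds because $\lambda$ is real. Since $|1-\zeta^2|=2|\sin\omega|$, we obtain
\[
\re(\bar\varphi L)=|\varphi|^2\re(L/\varphi)\ge\frac{|\varphi|^2}{2n},\qquad
|\varphi|\ge\tfrac23\min\{1,n|\sin\omega|\}.
\]
Also $|1-(\lambda\zeta)^n|\le\min\{2,n|L|\}$ and $|L|^2\le(\re L)^2+\sin^2\omega$. Therefore
\begin{align*}
|1-(\lambda\zeta)^n|^2&\le\min\{4,n^2(\re L)^2\}+4\min\{1,n^2\sin^2\omega\}\\
&\le2n\re L+18n\re(\bar\varphi L).
\end{align*}
Parseval's identity and \eqref{eq:test} give $\frac1n|(I-\cP^n)y|_2^2\le38\Lambda[y]$. Taking the supremum over $n$ yields $[y]\le38\Lambda$.

\emph{Step 4: the pointwise bound.} Let $Y=\sup_i|y_i|_p$, and let $y^{(j)}$ be $y$ with all entries after time $j$ set to zero. The sequence $(I-\cP^n)y^{(j)}$ agrees with $(I-\cP^n)y$ up to time $j$. After that it has at most $n$ nonzero entries, each of norm at most $Y$. Hence $[y^{(j)}]\le[y]+Y$.

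Since $\langle y_i,y_i-Py_{i-1}\rangle_p\ge\frac12(|y_i|_p^2-|y_{i-1}|_p^2)$, testing \eqref{eq:y} against $y^{(j)}$ gives
\[
\tfrac12|y_j|_p^2\le(y^{(j)},\nu)\le\Lambda(38\Lambda+Y).
\]
Thus $Y^2\le76\Lambda^2+2\Lambda Y$, so $Y\le10\Lambda$. Finally, $x_i=Py_{i-1}+\nu_i$ and $|\nu_i|_p\le2\Lambda$. \hfill$\square$

\section{Lower Bounds}\label{app:low}

We use a common step-size $\mu$, specify the functions $f_k=\mu J_k$, and take $\bm s=\bm u$. Each $f_k$ is minimized at $0$, so $w^o=0$ and $g=0$.

\medskip\noindent(\underline{A scalar cost for parts (a) and (b)})

Give every agent the same noise and the same cost, namely $mx^2/2$ for $x\ge0$ and $hx^2/2$ for $x<0$. On any network the agents then agree at all times, and
\[
x_i=\max\{(1-m)x_{i-1},(1-h)x_{i-1}\}+u_i .
\]
A \emph{pulse of height $F$} consists of $T$ nonpositive inputs with sum $-F$, then at least $4\ell$ zeros, and then $T$ nonnegative inputs with sum $F$. Because $m\le1/2$, we have $(1-m)^T\ge4^{-mT}\ge1/16$.

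Suppose $x\ge0$ before a pulse. After its first phase, $x\ge-F$. After the second, $x\ge-e^{-4}F\ge-F/32$. During the third, $x_i\ge(1-m)x_{i-1}+u_i$. So at the end of the pulse,
\begin{equation}\label{eq:pulse}
x\ge F/16-F/32=F/32 .
\end{equation}

\medskip\noindent(\underline{Part (a)})

Interpolate linearly between $(0,0)$ and the points $(n,W(n))$, $n\in\cD$, and continue as a constant after $T$. The resulting function is concave, nondecreasing and at most $W$. It can therefore be written as $\sum_{n\in\cD}c_n\min\{t,n\}$ with $c_n\ge0$. Since $\sum_{n'\in\cD}\min\{n,n'\}/\sqrt{n'}\le6\sqrt n$,
\[
\Br[W]\le6F,\qquad F\triangleq\sum_{n\in\cD}c_n\sqrt{Tn}.
\]
Fix a gap of $4\ell$ instants in a period of length $12T$. Let the periodic sequence $\beta^{(n)}$ equal $-\sqrt{T/n}$ at the $n$ instants before the gap, $+\sqrt{T/n}$ at the $n$ instants after it, and zero elsewhere. Shift all these sequences by one uniformly random amount.

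A sum of $t$ consecutive values of $\beta^{(n)}$ has root mean square at most $t$, because each value has mean square $1/6$. The sum is also a difference of two values of the periodic primitive of $\beta^{(n)}$. This primitive lies in $[-\sqrt{Tn},0]$ and is nonzero on at most $6n$ instants per period. So the mean square of the sum is at most $2\cdot6n\cdot Tn/(12T)=n^2$. By Minkowski's inequality, $\bm u=\sum_nc_n\beta^{(n)}$ is $W$-admissible.

Each period of $\bm u$ consists of one pulse of height $F$ and at least $6T$ further zeros. By \eqref{eq:pulse}, a trajectory started at zero before a pulse is at least $F/512$ for $T$ instants after every pulse. All trajectories with the same input approach each other. Hence $\liminf_i\E\bm x_i^2\ge(F/512)^2/12$.

\medskip\noindent(\underline{Part (b)})

Let $\gamma^2=3T\sigma_0^2/8$. On a cycle of length $12T$, put $\beta_t=\gamma/t$ for $2\ell<|t|\le2\ell+T$, and $\beta_t=0$ elsewhere. This is a pulse of length at most $6T+1$ and height
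\[
F\ge\gamma\ln\Big(1+\frac{T}{2\ell+1}\Big)\ge\gamma\ln(1+\kappa/6)\gtrsim\frac{\sigma_0\log(2\kappa)}{\sqrt m}.
\]
The partial sums of the classical series $\sum_t\sin(t\omega)/t$ are bounded by $2$ in absolute value. So the Fourier transform of $\beta$ is bounded by $8\gamma$. Give $\beta$ a uniform cyclic shift and an independent random sign. Its covariance matrix $\Sigma$ is circulant, with eigenvalues at most $64\gamma^2/(12T)=2\sigma_0^2$.

Build the noise from independent blocks of length $12T$. With probability $1/2$, a block is this random pattern. Otherwise it is a centered Gaussian vector with covariance $2\sigma_0^2I-\Sigma$. The noise is then white with variance $\sigma_0^2$, and its law is symmetric.

By induction, $\bm x_i\ge\sum_{t=0}^{i-1}(1-m)^t\bm u_{i-t}$. So the state at the start of a block is nonnegative with probability at least $1/2$. Independently, with probability at least $1/8$, the block is the pattern with positive sign and the pulse does not wrap around its ends. On both events, \eqref{eq:pulse} shows that the state at the end of the block is at least $16^{-12}F/32$. This proves (b).

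\medskip\noindent(\underline{Part (c)})

Take $N=4r$ and $(Px)_k=(x_k+x_{k+1})/2$, with indices modulo $N$. Identify $\R^2$ with $\mathbb C$, and put $a_k=e^{2\pi\jmath k/N}$ and $t=\tan(\pi/N)$. Then $t\le1/r\le\sqrt{mh}$. Moreover, $Pa=\lambda a$, where $1/\lambda=1-\jmath t$ and $|1-\lambda|=\sin(\pi/N)\ge2/N$.

Let $f_k$ be quadratic, with curvature $m$ along $a_k$ and curvature $h$ along $\jmath a_k$. Let $\bm u_i=\pm\epsilon a$, with one random sign for all times and $\epsilon=W(r)/(4r)$. By concavity, the accumulation over $n$ steps is at most $\epsilon\min\{n,4r\}\le W(n)$.

For the positive sign, the iterates converge to the fixed point $(z_1+\jmath z_2)a$ determined by
\[
mz_1+tz_2=\epsilon,\qquad hz_2=tz_1 .
\]
Hence $z_1=\epsilon/(m+t^2/h)\ge\epsilon/(2m)\ge\sqrt\kappa\,W(r)/16$, where we used $r\le2/\sqrt{mh}$. The negative sign gives the opposite point.

\medskip\noindent(\underline{Part (d)})

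For $\kappa<12$ the claim follows from (b), so let $\kappa\ge12$. Take $N=2T$ and, for the moment, $(Px)_k=x_{k-1}$ with indices modulo $N$.

\emph{Step 1: quadratic costs.} Put $\rho=5r$. For $0\le k\le N$, let $a_k$ be the unit vector whose $j$th coordinate is proportional to $\max\{\rho-|j-k|,0\}$. These vectors lie in a space $\R^{M_0}$ with coordinate basis $\{e_j\}$. The unnormalized vector has squared norm $(2\rho^3+\rho)/3$, so
\[
a_k^Te_k\ge\rho^{-1/2},\qquad|a_k-a_{k-1}|^2\le3/\rho^2\le mh/6 .
\]
Let $c=h/4+m$ and $\varrho=h/4-m$, so that $\varrho\ge h/6\ge m$. The vector $b_k=(1-3m)a_{k-1}-(1-c)a_k$ satisfies
\[
|b_k|^2\le(\varrho-m)^2+|a_k-a_{k-1}|^2\le(\varrho-m)^2+m\varrho\le\varrho^2 .
\]
A multiple of a reflection, or of the identity, gives a symmetric matrix $R_k$ of norm at most $\varrho$ with $R_ka_k=b_k$. Then $Q_k=cI-R_k$ has its spectrum in $[2m,h/2]$, and $(I-Q_k)a_k=(1-3m)a_{k-1}$.

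Use the costs $\frac12x^TQ_kx$ and the noise $\bm u_{k,i}=\sigma_0\bm\epsilon_{i-k}e_k$, $1\le k\le N$, where the $\bm\epsilon_j$ are independent random signs. Follow one estimate through agents $1,\dots,N$. For $j\ge0$, put $\bm z_0=a_0^T\bm x_{1,j}$ and $\bm z_k=a_k^T\bm\psi_{k,j+k}$. Then
\[
\bm z_k=(1-3m)\bm z_{k-1}+\sigma_0\bm\epsilon_j\,a_k^Te_k,
\]
and $\bm z_0$ is independent of $\bm\epsilon_j$. For $k\ge T$, it follows that
\[
\E\bm z_k^2\ge\frac{\sigma_0^2}{\rho}\Big(\frac{1-e^{-3}}{3m}\Big)^2\gtrsim\frac{\sqrt\kappa\,\sigma_0^2}{m}.
\]
This covers half of the agents at every time $i\ge N$, and gives the required size of the error.

\emph{Step 2: making the noise white.} For each $\theta\in\{\pm1\}^{M_0}$, choose an orthonormal basis $\{o_{\theta,j}\}_j$ of $\R^{M_1}$. Choose them so that vectors from different bases have inner products at most $\delta$ in absolute value. For any $\delta>0$, independent uniformly random bases have this property with positive probability when $M_1$ is large. Indeed, each pair fails with probability at most $2e^{-M_1\delta^2/2}$, and there are at most $4^{M_0}M_1^2$ pairs.

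For $q=(\theta,j)$, define the isometry $V_qx=(\mathrm{diag}(\theta)x)\otimes o_{\theta,j}$. Then $V_{q'}^TV_q$ has norm at most $\delta$ for $q'\neq q$. Define the positive definite matrices $B_k$ by $B_k^{-1}=(Q_k-mI)^{-1}-(h-m)^{-1}I$, and put
\[
\Phi_k(y)=\max_q\tfrac12y^TV_qB_kV_q^Ty,\qquad
f_k(x)=\tfrac m2|x|^2+\min_y\big\{\Phi_k(y)+\tfrac{h-m}2|x-y|^2\big\}.
\]
The second term of $f_k$ is a Moreau envelope, so it is convex with an $(h-m)$-Lipschitz gradient. Thus Assumption~\ref{as:cost} holds.

Take $\delta^2\le\min_k\lambda_{\min}(B_k)/\lambda_{\max}(B_k)$. At a point $V_qy$, the maximum in $\Phi_k$ is then attained by $q$, so $V_qB_ky\in\partial\Phi_k(V_qy)$. For the argument $V_qx$, the minimum in $f_k$ is therefore attained at $V_qy$, where $B_ky=(h-m)(x-y)$. Consequently,
\[
\nabla f_k(V_qx)=V_qQ_kx .
\]
Draw $\bm q$ uniformly, once and independently of the signs, and use the noise $V_{\bm q}\bm u_{k,i}$. The trajectory is the image under $V_{\bm q}$ of the one in Step~1, so the error is unchanged.

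This noise is white. At one agent, different times carry independent signs. For agents $k\ne l$,
\[
\E\,V_{\bm q}e_ke_l^TV_{\bm q}^T=\E[\bm\theta_k\bm\theta_l]\;e_ke_l^T\otimes I/M_1=0 .
\]

\emph{Step 3: self-loops.} All estimates are bounded by $\sigma_0/m$. Replacing $P$ by $(1-\epsilon)P+\epsilon I$ therefore moves them by at most $2\epsilon\sigma_0/m^2$. For small $\epsilon>0$, the lower bound persists. \hfill$\square$

\end{document}
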